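\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\lam}{\lambda_{\max}}
\newcommand{\psd}{\preccurlyeq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Three-Lines Proof of Bernstein's Inequality\\ for Matrix Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Tian's inequality for symmetric matrix martingales that satisfy the conditional Bernstein condition. Lieb's concavity theorem, the operator monotonicity of the logarithm and the monotonicity of the trace exponential are all replaced by one application of the maximum modulus principle to a scalar function. The constants are unchanged. Two quantifiers in the printed statement need correction, as an example shows. We prove the bound at level $n$ uniformly over all times $m\ge n$, for every positive value of the parameter $t$ up to the one chosen in the original proof.
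\end{abstract}

\section{Introduction}

Exponential inequalities measure how rarely a sum or a martingale strays from its mean; the book \cite{BDR} surveys the scalar theory. The model result is due to Bernstein. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\sum_k\E\xi_k^2\le ny$ and $\E|\xi_k|^p\le\frac12p!\,c^{p-2}\,\E\xi_k^2$ for all integers $p\ge3$. Then, for $x>0$,
\[
\Prob(\xi_1+\dots+\xi_n\ge nx)\le\exp\Big(-\frac{nx^2}{2(y+cx)}\Big).
\]
For the largest eigenvalue of a sum of independent Hermitian $d\times d$ matrices, Tropp \cite[Theorem 6.2]{TUF} obtained this bound with an extra factor $d$, the hypotheses being read in the semidefinite order.

Independence can also be relaxed. A scalar martingale that starts at $0$, satisfies the conditional form of Bernstein's condition and has predictable quadratic variation $\langle M\rangle$ obeys
\[
\Prob\big(M_n\ge nx,\ \langle M\rangle_n\le ny\big)\le\Big(1+\frac{x^2}{2(y+cx)}\Big)^n\exp\Big(-\frac{nx^2}{y+cx}\Big);
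\]
see \cite{BDR}. Freedman's inequality \cite{Fre} was carried over to matrix martingales by Oliveira \cite{Oli} and, with sharp constants, by Tropp \cite{TF}. Tian \cite{Tian} used Tropp's method to obtain a matrix form of the last display, which is the subject of this note.

The difficulty in that proof lies in Lieb's theorem \cite[Theorem 6]{Lieb} that $A\mapsto\tr\exp(H+\log A)$ is concave. Other treatments of such bounds, including recent ones, rest on the same theorem \cite{HRMS,KS,TA}. Lieb deduced it from another concavity theorem through a computation of second derivatives (see \cite{Rus}), and Epstein \cite{Eps} proved it with Herglotz functions. The short derivations in \cite{TJ,Car} start from the joint convexity or the monotonicity of quantum relative entropy. Huang \cite{Hua} combines Stein--Hirschman interpolation with the Lie product formula.

Our aim is a proof that needs none of these results. We multiply the exponentials of the increments in order, each raised to a complex power $z$. The product is unitary when $\re z=0$, its squared Frobenius norm is a supermartingale when $\re z=1$, and its derivative at $z=0$ gives the sum we want to bound. The scalar three-lines theorem connects these three facts. Beyond the spectral theorem, the only matrix inequality involved is Cauchy--Schwarz.

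Several ingredients are borrowed. The closest earlier work is the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{SBT}, from which we take the product of complex powers. Inequalities of that kind have been applied to tail bounds for Markov chains, for instance in \cite{GLSS,Kac}. At $z=1$ our supermartingale is the trace of one constructed by Wang and Ramdas \cite[Lemma 3.5]{WR}. Bounding a trace on the edges of a strip by Cauchy--Schwarz goes back to Lieb \cite{Lieb}, and differentiating an interpolation inequality at an endpoint appears in Hirschman \cite{Hir}. The stopping argument is Freedman's.

The step that we have not found in the literature is the use of the function \eqref{f} below. It takes the expectation \emph{before} interpolating, and it contains a factor that makes $z=0$ a critical point. This removes the need for Hirschman's kernel, for interpolation of Schatten norms and for the Lie product formula, all of which enter the proof of \cite[Corollary 3.3]{SBT}.

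\section{Main Results}

We work on a filtered probability space $(\Omega,\F,\{\F_k\}_{k\ge0},\Prob)$. All matrices are $d\times d$, and $A\psd B$ means that $B-A$ is positive semidefinite. We write $\|A\|$ for the spectral norm and $\|A\|_2=(\tr A^*A)^{1/2}$ for the Frobenius norm. Functions of a Hermitian matrix are defined by diagonalization. For a square integrable matrix martingale $M$, put
\[
\Delta M_k=M_k-M_{k-1},\qquad V_k=\E\big[(\Delta M_k)^2\,\big|\,\F_{k-1}\big].
\]
Given $c>0$, $0<t<1/c$ and a positive semidefinite $V$, put
\[
\Lambda_V(t)=\log\big(I+s(t)V\big),\qquad s(t)=\frac{t^2}{2(1-ct)}.
\]
For a number $y\ge0$ we likewise write $\Lambda_y(t)=\log(1+s(t)y)$.

\begin{theorem}[Bernstein's inequality for matrix martingales]\label{main}
Let $M$ be a square integrable martingale of real symmetric matrices with $M_0=0$. Suppose that, for some $c>0$,
\begin{equation}\label{bern}
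\E\big[(\Delta M_k)^p\,\big|\,\F_{k-1}\big]\psd\frac{p!\,c^{p-2}}{2}\,V_k
\qquad\text{for all integers }k\ge1,\ p\ge2.
\end{equation}
For $x,y>0$ and $0<t<1/c$, define the events
\[
A_m(t)=\Big\{\lam(M_m)\ge mx,\ \ \lam\Big(\sum_{k=1}^m\Lambda_{V_k}(t)\Big)\le m\Lambda_y(t)\Big\}.
\]
Then, for every $n\ge1$,
\begin{equation}\label{allt}
\Prob\Big(\bigcup_{m\ge n}A_m(t)\Big)\le d\,\exp\big(-n(tx-\Lambda_y(t))\big).
\end{equation}
If moreover $t\le t_*:=x/(y+cx)$, then
\begin{equation}\label{final}
\begin{aligned}
\Prob\Big(\bigcup_{m\ge n}A_m(t)\Big)
&\le d\,\Big(1+\frac{x^2}{2(y+cx)}\Big)^n\exp\Big(-\frac{nx^2}{y+cx}\Big)\\
&\le d\,\exp\Big(-\frac{nx^2}{2(y+cx)}\Big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}[The quantifiers]
In \cite[Theorem 1]{Tian}, inequality \eqref{final} is printed with ``$\exists n$'' inside the probability although $n$ is free on the right, and it is asserted for all $0<t<1/c$. The proof there chooses $t=t_*$, and it is valid at a fixed time $n$ or over the times $m\ge n$. Theorem \ref{main} contains both readings and adds the range $t<t_*$.

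Neither of the restrictions $m\ge n$ and $t\le t_*$ can simply be deleted. Take $d=1$, let $M_1=\pm1$ with equal probabilities, and let $M_k=M_1$ for $k\ge2$, with the natural filtration. Then $V_1=1$, $V_k=0$ for $k\ge2$, and \eqref{bern} holds with $c=1/3$.
\begin{itemize}
\item For $x=y=1$ we have $\Prob(A_1(t))=1/2$, while the bounds in \eqref{final} tend to $0$ as $n\to\infty$. So the union cannot run over all $m\ge1$.
\item For $n=2$, $x=1/2$ and $y=1/12$, we have $t_*=2$ and the last bound in \eqref{final} is $e^{-1}$. At $t=2.9$ we get $s(t)=126.15$, so $1+s(t)\le(1+s(t)/12)^2$ and $\Prob(A_2(t))=1/2>e^{-1}$. So the assertion for all $t$ is false, even at a fixed time.
\end{itemize}
\end{remark}

\section{Proof of Main Results}

We need two standard lemmas, and we include their proofs. The first is Hadamard's three-lines theorem, differentiated at an edge of the strip.

\begin{lemma}\label{strip}
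Let $a,b>0$, and let $f$ be an entire function that is bounded on the strip $0\le\re z\le1$. Suppose that $|f|\le a$ on $\re z=0$ and $|f|\le b$ on $\re z=1$. If $f(0)=a$ and $f'(0)=0$, then $a\le b$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, the function $f(z)a^{z-1}b^{-z}/(1+\varepsilon z)$ has modulus at most $1$ on both edges and tends to $0$ at infinity in the strip. By the maximum modulus principle, its modulus is at most $1$ throughout the strip. Letting $\varepsilon\to0$ gives $\re f(\theta)\le a(b/a)^\theta$ for $0\le\theta\le1$. Equality holds at $\theta=0$, so the right derivatives there satisfy $0\le a\log(b/a)$.
\end{proof}

\begin{lemma}\label{mgf}
Under the hypotheses of Theorem \ref{main}, for $0<t<1/c$ the matrix $e^{t\Delta M_k}$ is integrable and $\E[e^{t\Delta M_k}\,|\,\F_{k-1}]\psd e^{\Lambda_{V_k}(t)}$.
\end{lemma}

\begin{proof}
For even $p\ge2$, condition \eqref{bern} gives
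\[
\E\|\Delta M_k\|^p\le\E\tr\big[(\Delta M_k)^p\big]\le\tfrac12p!\,c^{p-2}\,\E\tr V_k .
\]
Hence $\E e^{t\|\Delta M_k\|}\le2\,\E\cosh(t\|\Delta M_k\|)<\infty$, and the exponential series may be integrated term by term. The linear term vanishes, so
\[
\E\big[e^{t\Delta M_k}\,\big|\,\F_{k-1}\big]\psd I+\frac12\sum_{p\ge2}t^pc^{p-2}\,V_k=I+s(t)V_k.\qedhere
\]
\end{proof}

We now construct the supermartingale. Let $X_k$ and $L_k$, $k\ge1$, be any random Hermitian matrices such that $X_k$ is $\F_k$-measurable, $L_k$ is $\F_{k-1}$-measurable, $e^{X_k}$ is integrable and
\begin{equation}\label{hyp}
\E\big[e^{X_k}\,\big|\,\F_{k-1}\big]\psd e^{L_k}.
\end{equation}
Starting from $Y_0=0$ and $G_0(z)=I$, define for $z\in\mathbb C$
\[
Y_k=Y_{k-1}+X_k-L_k,\qquad G_k(z)=e^{zX_k/2}\,e^{-zL_k/2}\,G_{k-1}(z).
\]

\begin{theorem}\label{super}
Assume \eqref{hyp} and fix $z$ with $\re z=1$. Then $S_k=\|G_k(z)\|_2^2$ is a supermartingale with $S_0=d$.
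\end{theorem}

\begin{proof}
Since $\re z=1$, we have $\|e^{zH/2}C\|_2^2=\tr(C^*e^HC)$ for every Hermitian $H$ and every matrix $C$. Take $C=e^{-zL_k/2}G_{k-1}(z)$, which is $\F_{k-1}$-measurable. Then
\[
\E[S_k\,|\,\F_{k-1}]=\tr\big(C^*\,\E[e^{X_k}\,|\,\F_{k-1}]\,C\big)\le\tr(C^*e^{L_k}C)=S_{k-1}.
\]
The first equality holds on each event $\{\|C\|\le r\}\in\F_{k-1}$, hence almost surely. As $S_k\ge0$, integrability follows by induction from $S_0=\tr I=d$.
\end{proof}

The next step passes from the product $G_k$ to the sum $Y_k$. It takes the place of Lieb's theorem.

\begin{theorem}\label{key}
Assume \eqref{hyp}. Then $\E\tr e^{Y_\sigma}\le d$ for every bounded stopping time $\sigma$.
\end{theorem}

\begin{proof}
Let $\sigma\le N$, and write $Y=Y_\sigma$ and $G=G_\sigma$. Let $B$ be the event that $\|X_k\|\le r$ and $\|L_k\|\le r$ for all $k\le N$, where $r$ is so large that $\Prob(B)>0$. Define
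\begin{equation}\label{f}
f(z)=\E\Big[\mathbf 1_B\,\tr\big(e^{(1-z)Y}G(z)^2\big)\Big],\qquad a=f(0)=\E\big[\mathbf 1_B\tr e^Y\big].
\end{equation}
The integrand is entire in $z$. On each vertical strip it is bounded by a nonrandom constant, because $\|e^{zH}\|\le e^{|\re z|\,\|H\|}$ for Hermitian $H$. So $f$ is entire, is bounded on $0\le\re z\le1$, and may be differentiated under the expectation.

\emph{At $z=0$.} Multiplying out the factors gives $G(z)^2=I+zY+O(z^2)$. Hence $e^{(1-z)Y}G(z)^2=e^Y+O(z^2)$, and $f'(0)=0$.

\emph{On $\re z=0$.} The matrix $U=e^{-zY}G(z)^2$ is a product of unitary matrices. Computing the trace in an eigenbasis of $Y$ gives $|\tr(e^YU)|\le\tr e^Y$. Hence $|f(z)|\le a$.

\emph{On $\re z=1$.} Now $W=e^{(1-z)Y}$ is unitary, so by Cauchy--Schwarz
\[
\big|\tr\big(WG(z)^2\big)\big|\le\|WG(z)\|_2\,\|G(z)\|_2=S_\sigma .
\]
By Theorem \ref{super} and optional stopping, $|f(z)|\le\E S_\sigma\le d$.

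Lemma \ref{strip} gives $a\le d$. Let $r\to\infty$ and use monotone convergence.
\end{proof}

It remains to choose the stopping time.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{mgf}, condition \eqref{hyp} holds for $X_k=t\Delta M_k$ and $L_k=\Lambda_{V_k}(t)$. Put $\gamma=tx-\Lambda_y(t)$. In proving \eqref{allt} we may assume $\gamma\ge0$, since otherwise the bound exceeds $1$. On $A_m(t)$, a unit eigenvector $w$ for the largest eigenvalue of $M_m$ satisfies $w^*Y_mw\ge m\gamma$, so $\tr e^{Y_m}\ge e^{m\gamma}$. Let $\tau$ be the first $m\ge n$ at which $A_m(t)$ occurs, with $\tau=\infty$ if there is none. Theorem \ref{key} gives
\[
e^{n\gamma}\,\Prob(\tau\le N)\le\E\tr e^{Y_{\tau\wedge N}}\le d,
\]
and $N\to\infty$ yields \eqref{allt}.

Put $u=x^2/(2(y+cx))$. Then $ct_*<1$, $t_*x=2u$ and $s(t_*)y=u$. So at $t=t_*$ the right side of \eqref{allt} is $d(1+u)^ne^{-2nu}\le de^{-nu}$, which is \eqref{final}.

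For the additional range $t<t_*$, it is enough to show that $A_m(t)\subset A_m(t_*)$. Write $s=s(t)$ and $s_*=s(t_*)$, so that $s<s_*$. For $v\ge0$ set
\[
h=\frac{s(v-y)}{1+sy}>-1,\qquad \beta=\frac{s_*(1+sy)}{s(1+s_*y)}\ge1 .
\]
Bernoulli's inequality $1+\beta h\le(1+h)^\beta$ gives
\[
\Lambda_v(t_*)-\Lambda_y(t_*)=\log(1+\beta h)\le\beta\log(1+h)=\beta\big(\Lambda_v(t)-\Lambda_y(t)\big).
\]
Apply this to the eigenvalues of each $V_k$ and sum over $k$. On $A_m(t)$ we obtain
\[
\sum_{k=1}^m\Lambda_{V_k}(t_*)-m\Lambda_y(t_*)I\psd\beta\Big(\sum_{k=1}^m\Lambda_{V_k}(t)-m\Lambda_y(t)I\Big)\psd0,
\]
which is the required inclusion.
\end{proof}

\begin{remark}
Lieb's theorem is itself a consequence of the argument. Fix a Hermitian $H$ and start from $Y_0=H$ and $G_0(z)=e^{zH/2}$. The proofs of Theorems \ref{super} and \ref{key} go through with $\tr e^H$ in place of $d$. Take one step, with $X_1=\log A$ for a positive definite random matrix $A$ having two values, $L_1=\log\E A$, and $H=K+L_1$ for a fixed Hermitian $K$. The result is $\E\tr\exp(K+\log A)\le\tr\exp(K+\log\E A)$.
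\end{remark}

\end{document}
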